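# Optimality in Decentralized Optimization under Arbitrary Network Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized nonconvex stochastic optimization when links and computation speeds change arbitrarily over time. For heterogeneous data, we determine the optimal time complexity of *every* such environment, up to a logarithmic factor, through min-cuts in space and time. When active links carry whole vectors, a new method, Halving SGD, nearly attains this optimum *without knowing anything about the network*. It rests on an exact AllReduce that needs $O(\log n)$ flooding times on any sequence of directed graphs. For homogeneous data, we also characterize the optimum in whole-vector environments, and we prove that adaptivity is impossible: a method that knows the entire past but not the future can be forced to lose a factor polynomial in $n$. All lower bounds hold for arbitrary randomized algorithms and arbitrary message encodings.

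## 1 Introduction

Suppose that $n\ge2$ workers want to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where the $f_i$ are differentiable and $d$ is large. We use the problem classes of Tyurin (2026).

**Assumption 1.1.** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** Worker $i$ has an oracle returning unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$. In the *homogeneous* setting $f_i=f$ for all $i$. In the *heterogeneous* setting there is no further restriction.

Put $T:=L\Delta/\varepsilon$ and $B:=\max\{1,\lceil\sigma^2/\varepsilon\rceil\}$. The letters $c,C$ denote positive universal constants, and we assume $T\ge C$. An algorithm *solves the problem by time $t$* if each worker outputs one point by then and, on every instance, with probability at least $2/3$ some output satisfies $\|\nabla f(x)\|^2\le\varepsilon$.

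> **Computation Model.** Time consists of ticks $t=0,1,\dots$. At tick $t$, worker $i$ may call its oracle $v_i(t)\in\{0,1\}$ times. Other local computation is free.

> **Dynamic Bandwidth Model.** At tick $t$, worker $i$ reads what was sent to it at tick $t-1$, makes its call, and sends $b_{ij}(t)\in\{0,1,2,\dots\}$ words to each worker $j$. We assume neither symmetry nor connectivity.

A *word* is one finite-precision coordinate. Formally, it is an element of $\mathbb F_p$ for a prime $p\in[CndTB,\,2CndTB]$, so it has $\ell:=\lceil\log_2p\rceil$ bits.

The pair $(b,v)$ is the *environment*. It is *whole-vector* if every $b_{ij}(t)$ is zero or at least $2d$. This is the usual model of time-varying directed graphs. We distinguish three levels of knowledge.

- A *planned* algorithm knows the whole environment in advance.
- An *online* algorithm knows the whole environment up to the current tick.
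- In an *oblivious* algorithm, a worker knows only its index, $n$, and the problem parameters. It emits one message per tick, without knowing who receives it.

### 1.1 Known methods

**Grace SGD and Leon SGD.** For a fixed undirected network, Tyurin (2026) obtained near optimal time complexities from Gomory–Hu trees and Steiner tree packings. These methods are built from the graph in advance. The lower bounds cover zero-respecting methods with data-independent sparsifiers.

**Rennala SGD and Malenia SGD.** If communication is free, these methods are optimal under arbitrary computation dynamics, which they need not know (Tyurin and Richtárik, 2023; Tyurin, 2024).

**Gossip and push-sum.** These methods tolerate changing graphs, but their guarantees depend on mixing rates. On time-varying directed graphs, the standard bounds can be exponential in $n$ (Nedić and Olshevsky, 2015).

**Main problem.** *What is the optimal time complexity when the network also changes arbitrarily, and can one method attain it without knowing the changes in advance?*

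### 1.2 Contributions

Our bounds use the *space-time graph*. Its vertices are the *events* $(i,t)$. It has arcs $(i,t)\to(j,t+1)$ of capacity $b_{ij}(t)$ and storage arcs $(i,t)\to(i,t+1)$ of infinite capacity. Write $e\preceq e'$ if $e=e'$ or a path of positive capacity leads from $e$ to $e'$.

Let $w(s,t)$ be the minimum, over $i\ne j$, of the maximum flow from $(i,s)$ to $(j,t)$. Let $V_i(s,t)$ count the calls available to worker $i$ in $[s,t)$, and put
$$\nu(s,t):=\frac{\sigma^2}{n^2}\sum_{i=1}^n\frac1{V_i(s,t)},$$
with $\nu=\infty$ if some $V_i=0$. Define
$$t_0:=0,\qquad t_{k+1}:=\min\{t>t_k:\ w(t_k,t)\ge d,\ \nu(t_k,t)\le\varepsilon\},\tag{1}$$
where $\min\emptyset=\infty$. We call $[t_k,t_{k+1}]$ a *period*. As in Tyurin (2024), constant and logarithmic factors appear in the index $k$, because the environment may pause for any length of time.

♠ We show that (1) gives the optimal time complexity in the heterogeneous setting.

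**Theorem 1.3 (Upper Bound in the Heterogeneous Setting).** *In every environment, a planned algorithm solves the heterogeneous problem by time $t_{\lceil CT\rceil}$.*

Theorem 3.1 matches this bound, up to a factor $\ell$ in the index, for all algorithms.

♣ In whole-vector environments, no planning is needed.

**Theorem 1.4 (Oblivious Upper Bound).** *Let $d\ge Cn^2$. The oblivious method Halving SGD solves the heterogeneous problem by time $t_{\lceil CT\log n\rceil}$ in every whole-vector environment.*

♦ In the homogeneous setting, a good method changes its set of active workers over time. Theorem 4.1 characterizes the optimum in whole-vector environments by a second sequence, $\tau_k$.

♥ Theorem 6.1 shows that no online method attains that optimum, even with symmetric links.

The table collects the results for whole-vector environments.

| Setting | Lower bound, all algorithms | Planned | Without knowing the future |
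|---|---|---|---|
| Heterogeneous | $t_{cT}$ | $t_{CT}$ | $t_{CT\log n}$, obliviously |
| Homogeneous | $\tau_{cT/\log n}$ | $\tau_{CT}$ | can be $n^{\Omega(1)}$ times slower |

## 2 Halving SGD: A Near Optimal Method That Does Not Know the Network

Call $[s,t]$ a *flood* if $(i,s)\preceq(j,t)$ for all $i,j$. During a flood, one vector reaches everybody if all workers repeat it. Computing a sum is harder. A worker that adds up what it hears counts some inputs many times, and forwarding the inputs separately takes $n$ times more bandwidth.

Our method allows the overcounting and corrects it afterwards. It maintains a set of *holders*. Each holder $a$ has a *token* $x_a\in\mathbb F_p^d$, and the tokens add up to the desired sum. A *packet* is a pair $(\gamma,\sum_a\gamma_ax_a)$ with $\gamma\in\mathbb F_p^n$. It *contains* $a$ if $\gamma_a\neq0$.

**Stages.** On entering a stage, a worker posts an announcement, possibly empty. It leaves the stage when it has the announcements of all $n$ workers. Every message carries the sender's stage number, together with its known announcements and outgoing packet for the current and previous stages.

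> **Algorithm 1: Halving AllReduce.** Initially all workers are holders. Repeat the following three stages until one holder remains.
>
> 1. **Mix.** Each worker starts a list with its own token, if it has one. It appends a received packet whenever that packet contains a holder absent from the list. It emits a linear combination of its list that contains every holder present in the list.
> 2. **Select.** For each holder $a$, worker $i$ announces the position $\mathrm{pos}_i(a)$ of its first packet containing $a$. Everyone then runs the same loop, starting with the set $S$ of all holders. While $|S|\ge2$, find the first worker $i$ for which some $a,b\in S$ satisfy
> $$\mathrm{pos}_i(a)<\mathrm{pos}_i(b)<\mathrm{pos}_i(a')\quad\text{for all }a'\in S\setminus\{a,b\}.\tag{2}$$
> Select the packets of $i$ at these two positions, and delete $a,b$ from $S$. If one holder is left over, select its own token.
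> 3. **Solve.** The coefficient vectors of the selected packets are announced. Everyone computes the weights that combine them into the all-ones vector on the holders. The owners of selected packets become the new holders. Each takes the weighted sum of its selected packets as its token.
>
> Finally, run Mix once more to deliver the last token.

The selected packets form a triangular system, and they lie in pairs at the same workers. Each repetition therefore halves the number of holders.

**Theorem 2.1.** *Let $d\ge Cn^2$. In every whole-vector environment, Algorithm 1 gives all workers the exact sum of their tokens within $3\lceil\log_2n\rceil+1$ consecutive floods. It is deterministic and oblivious, and its messages have $d+O(n^2)$ words.*

> **Algorithm 2: Halving SGD.** Start from $x^0=0$. For $k=0,\dots,\lceil24T\rceil-1$:
>
> 1. **Compute.** Each worker calls its oracle at $x^k$ whenever it can, at most $96B$ times. Workers repeat the largest count $B_i$ they have heard for each $i$. A worker leaves this stage once its known counts are positive and $\frac{\sigma^2}{n^2}\sum_i1/B_i\le\varepsilon/48$.
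> 2. Each worker divides its minibatch mean by $n$, rounds it to a grid, and reduces the grid coordinates modulo $p$.
> 3. The workers obtain the sum $g^k$ by Algorithm 1 and set $x^{k+1}=x^k-g^k/L$.
>
> Output a uniformly random one of the points at which gradients were computed.

The batch rule is that of Malenia SGD. Modular arithmetic removes any need to bound the individual gradients. A worker may store up to $n$ packets.

## 3 Lower Bound in the Heterogeneous Setting

In all lower bounds, queries and messages may be arbitrary functions of a worker's history and of shared randomness. For a time horizon $t$, we require
$$d\ge C\log T\cdot\log\big(nT(t+1)\big).\tag{3}$$

**Theorem 3.1 (Lower Bound in the Heterogeneous Setting).** *Fix any environment. No algorithm, even a planned one, solves the heterogeneous problem by a time $t<t_{\lfloor cT/\ell\rfloor}$ satisfying (3). In a whole-vector environment, the same holds with $t_{\lfloor cT\rfloor}$.*

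A randomly rotated standard chain does not suffice for the proof. Its relevant points have norm about $\sqrt T$, so a weak correlation with one hidden direction can reveal the next. Our function reuses a few blocks of coordinates, like the digits of a counter. It has $\Omega(T)$ steps that each require *constant* correlation with a new direction in dimension $\Omega(d)$.

## 4 Homogeneous Setting: Optimal Method and Lower Bound

For events $e\prec e'$, the *diamond* $[e,e')$ consists of the events $g$ with $e\preceq g\prec e'$. Its *mass* is its number of available oracle calls. These are the calls that can use a point chosen at $e$ and report to $e'$.

Let $\tau_k$ be the earliest time at which a chain $e_0\prec\dots\prec e_k$ can end, subject to every $[e_{j-1},e_j)$ having mass at least $B$.

**Theorem 4.1.** *In every whole-vector environment, a planned algorithm solves the homogeneous problem by time $\tau_{\lceil CT\rceil}$. In any environment, no algorithm solves it by a time $t<\tau_{\lfloor cT/\log n\rfloor}$ satisfying (3).*

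The algorithm runs minibatch SGD along the best chain. The lower bound shows that maintaining many interacting models gains at most a factor $O(\log n)$ in the index.

## 5 Examples with Different Network Dynamics

**Example: a fixed network.** Let the graph be undirected with global min-cut $\bar w_1$, and let worker $i$ have one call every $h_i$ ticks. Then $(t-s-n)\bar w_1\le w(s,t)\le(t-s)\bar w_1$. For $d\ge n\bar w_1$ and $k\ge2$,
$$t_k=\Theta\Big(k\max\Big\{\frac d{\bar w_1},\ \max_ih_i,\ \frac{\sigma^2}{n^2\varepsilon}\sum_ih_i\Big\}\Big).$$
This recovers the heterogeneous formula of Tyurin (2026).

**Example: time-varying directed graphs.** Consider a whole-vector environment in which every worker computes at every tick and every window of $D$ ticks is a flood. The graphs may all be disconnected. The proof of Theorem 1.4 gives the time complexity
$$O\Big(\frac{D\log n\cdot L\Delta}{\varepsilon}+\frac{\sigma^2L\Delta}{n\varepsilon^2}\Big).$$
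The statistical term has linear speedup. No spectral gap or heterogeneity constant appears, and the workers know neither $D$ nor their out-degrees.

**Example: clusters that meet periodically.** Take $K$ complete clusters of equal size with whole-vector links, all computing at every tick. At one tick in every $P$, all workers are linked. A diamond shorter than $P$ uses only one cluster at a time. Hence
$$\tau_k=\Theta\big(k\min\{1+KB/n,\ P+B/n\}\big).$$

## 6 A Fundamental Limit on Adaptivity

With free communication, Rennala SGD adapts optimally to unknown computation speeds. The next theorem rules out the analogous guarantee for networks.

**Theorem 6.1.** *For every sufficiently large $n$, there are a ratio $\sigma^2/\varepsilon\le n$ and a family of symmetric whole-vector environments with the following properties. Suppose that $d\ge n+C\log T\log(nT)$ and $\ell\le n^c$.*

1. *In each environment of the family, a planned algorithm solves the homogeneous problem in $O(T)$ ticks.*
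2. *Every online algorithm fails to solve it within $cn^cT$ ticks in some environment of the family.*

In these environments, relays hear overlapping sets of gradients. They must compress what they heard before learning which relays will be reachable. A planned algorithm counts each reachable gradient once. We prove that no encoding does nearly as well for most outcomes at the same time.

The exponent $c$ given by our proof is very small, and we do not determine the best one. We also leave open the extensions of Theorems 1.4 and 4.1 to arbitrary thin links.

## 7 Related Work

**Time complexities.** The closest work is Tyurin (2026), whose bandwidth model and min-cut viewpoint we extend. Recursively defined complexities for changing computation speeds come from Tyurin (2024). Dependency graphs of oracle calls were studied for convex problems by Woodworth et al. (2018).

**Time-varying networks.** Huang and Yuan (2022) obtain near optimal nonconvex rates for the worst network with a given mixing parameter. Liang et al. (2025) study row-stochastic time-varying digraphs. Wang et al. (2026) show that stochastic Push-Pull can lose linear speedup on time-varying digraphs. Our bounds concern each environment separately.

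**Coding and aggregation.** Theorem 1.3 applies two known tools: linear multicast (Ahlswede et al., 2000; Jaggi et al., 2005) and its duality with summation (see Rai and Dey, 2012). Forwarding combinations with coefficient headers is standard (Ho et al., 2006). Haeupler and Karger (2011) use it to deliver all inputs in dynamic networks, which requires each worker to receive $n-1$ vectors. Minimum-based sketches tolerate duplicates, but their size grows quadratically in the inverse accuracy (Mosk-Aoyama and Shah, 2008). Zhou and Sun (2026) study AllReduce on fixed networks. To our knowledge, the halving step of Algorithm 1 is new.

**Lower-bound techniques.** Gated chains, hidden directions, and soft projections follow Carmon et al. (2020). Assigning successive terms of a chain to different workers is also standard (Lu and De Sa, 2021). Hidden descending paths in low dimension appear in Bubeck and Mikulincer (2020). We use the Fisher information approach of Barnes et al. (2020), together with the logarithmic Sobolev link to mutual information (Aras et al., 2019).

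## References

- Ahlswede, Cai, Li, Yeung (2000). Network information flow. *IEEE Trans. Inf. Theory*.
- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Ball (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry*.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Haeupler, Karger (2011). Faster information dissemination in dynamic networks via network coding. *PODC*.
- Ho et al. (2006). A random linear network coding approach to multicast. *IEEE Trans. Inf. Theory*.
- Huang, Yuan (2022). Optimal complexity in non-convex decentralized learning over time-varying networks. Preprint.
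- Jaggi et al. (2005). Polynomial time algorithms for multicast network code construction. *IEEE Trans. Inf. Theory*.
- Liang, Song, Yuan (2025). Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.
- Lu, De Sa (2021). Optimal complexity in decentralized training. *ICML*.
- Mosk-Aoyama, Shah (2008). Fast distributed algorithms for computing separable functions. *IEEE Trans. Inf. Theory*.
- Mueller, Weissler (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*
- Nedić, Olshevsky (2015). Distributed optimization over time-varying directed graphs. *IEEE Trans. Autom. Control*.
- Rai, Dey (2012). On network coding for sum-networks. *IEEE Trans. Inf. Theory*.
- Tyurin (2024). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. Preprint.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
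- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.
- Wang, He, Alghunaim, Yuan (2026). On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422.
- Woodworth, Wang, Smith, McMahan, Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.
- Zhou, Sun (2026). On the computation rate of All-Reduce. arXiv:2602.22482.

## Appendix A: Results from Coding and Probability

**Fact A.1** (Jaggi et al., 2005). Consider an acyclic network with integer capacities and a source with flow at least $d$ to each of $n$ sinks. If $p>n$, a linear code over $\mathbb F_p$ delivers the same $d$ words to all sinks.

**Fact A.2** (Ball, 1997). If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|y\|\le1$, then $\mathbb P(\langle u,y\rangle\ge1/8)\le e^{-k/128}$.

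**Fact A.3.** Let $u$ be as above, with $k\ge2$. If $Y$ takes finitely many values and has smooth likelihoods, then
$$I(u;Y)\le\frac{\mathbb E\|\nabla_u\ln\mathbb P(Y\mid u)\|^2}{2(k-1)}.$$
To see this, apply the inequality $\mathrm{Ent}(g)\le\frac1{2(k-1)}\mathbb E[\|\nabla g\|^2/g]$ of Mueller and Weissler (1982) to each likelihood and sum.

**Fact A.4.** If $Z$ is a standard Gaussian vector and $M$ takes at most $N$ values, then $\mathbb E\|\mathbb E[Z\mid M]\|^2\le2\ln N$. Indeed, Jensen's inequality and the Gaussian moment generating function give $\|\mathbb E[Z\mid A]\|^2\le2\ln(1/\mathbb P(A))$ for every event $A$.

## Appendix B: Upper Bounds

### B.1 SGD with finite precision

All our methods make $M=\lceil24T\rceil$ steps $x^{k+1}=x^k-g^k/L$. Before rounding, $g^k$ is unbiased with variance at most $\varepsilon/48$, and it is a sum of at most $n'=n+48B$ terms. Round each term to the grid of spacing $\sqrt\varepsilon/(10n'\sqrt d)$. Then $\mathbb E\|g^k-\nabla f(x^k)\|^2\le\varepsilon/12$.

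First suppose that the sums are taken over the integers. Smoothness gives
$$f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{2L}+\frac{\|g^k-\nabla f(x^k)\|^2}{2L}.$$
Hence $\frac1M\sum_{k<M}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon/6$, and a random iterate fails with probability at most $1/6$.

Also $\sum_k\mathbb E\|g^k\|^2\le M\varepsilon/2$. So, with probability at least $5/6$, all $\|g^k\|^2\le3M\varepsilon$. On that event every integer sum has magnitude at most $10n'\sqrt{3Md}<p/2$, and the run modulo $p$ is identical. The method therefore succeeds with probability at least $2/3$.

### B.2 Proof of Theorem 1.3

The function $(\sum_i1/V_i)^{-1}$ is concave and homogeneous, hence superadditive. Thus 48 periods supply minibatches whose averaged mean has variance at most $\varepsilon/48$.

In the next period $[s,t]$, reverse the space-time graph. By Fact A.1, a linear code multicasts from $(1,t)$ to all $(i,s)$. Including the decoders, every transfer matrix is the identity. Transposing all local maps gives a code in the original graph, and its transfer matrix from each $(i,s)$ to $(1,t)$ is again the identity. Worker 1 therefore receives the sum.

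One more period broadcasts the sum, by Fact A.1. Each step takes 50 periods, and Section B.1 applies. ∎

### B.3 Proof of Theorem 2.1

**Stages take one flood.** If a worker has left a stage, all workers have entered it. So stage numbers differ by at most one, and carrying two stages in each message is enough.

Suppose that everyone has entered a stage when a flood begins, and that some worker has not left it at the end. Then nobody moved two stages ahead, so everybody forwarded that stage's announcements throughout. The flood delivered all of them to this worker, a contradiction.

**Mix is well defined.** When a packet is appended, add a nonzero multiple of it to the outgoing combination. At most $n$ multipliers cancel an existing coefficient, and $p>n+1$, so a suitable multiplier exists. By induction, any message carrying holder $a$'s Mix announcement also carries a packet containing $a$. Thus each list contains all holders when its owner leaves the stage.

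**Select succeeds.** Fix any set $S$ of at least two holders. Order all list insertions by time, respecting each worker's order within a tick. Consider the first insertion after which some list, say that of worker $i$, contains two members of $S$.

The inserted packet is either a single token or a combination formed at an earlier tick. In both cases it contains at most one member of $S$. So the list previously contained exactly one member $a$, and the packet adds exactly one member $b$. All other members appear later. This is (2).

**Solve succeeds.** List the holders in their order of deletion, $a_1,b_1,a_2,b_2,\dots$, with any leftover holder last. By (2), the packet selected for a holder contains that holder and no later one. The coefficient matrix is therefore triangular with nonzero diagonal, and the required weights exist.

The new tokens have the same sum as the old ones, and $k$ holders become at most $\lceil k/2\rceil$. After at most $\lceil\log_2n\rceil$ repetitions one token remains. The last Mix gives everybody a known nonzero multiple of it.

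**Message size.** The announcements of a stage occupy $O(n^2)$ words in total. Of any two consecutive stages, at most one is a Mix. ∎

### B.4 Proof of Theorem 1.4

Suppose that all workers have entered Compute. If nobody leaves during the next 96 periods, the counts then satisfy
$$\frac{\sigma^2}{n^2}\sum_i\frac1{B_i}\le\frac\varepsilon{96}+\frac{\sigma^2}{96nB}\le\frac\varepsilon{48}.$$
Every period is a flood. One more period therefore spreads either these counts or those that allowed an earlier exit, and all workers leave.

The final counts dominate the reported counts and do not depend on the oracle answers. So the aggregate is unbiased with variance at most $\varepsilon/48$. By Theorem 2.1, each step takes $O(\log n)$ periods. Section B.1 finishes the proof. ∎

### B.5 Upper bound in Theorem 4.1

Merge every 48 consecutive diamonds of an optimal chain. Each merged diamond $[e,e')$ has mass at least $48B$. Send the current iterate from $e$ along an out-tree in the diamond, and evaluate $48B$ gradients. Sum them along an in-tree to $e'$, where the next iterate is formed.

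The iterates lie on a grid and, on the event of Section B.1, fit in $d$ words: their integer coordinates are at most $10n'M\sqrt{3d}<p/2$, since that event can be taken to be $\sum_k\|g^k\|^2\le3M\varepsilon$. Each arc thus carries at most $2d$ words. Different diamonds use different ticks. Choose the output index in advance and apply Section B.1. ∎

## Appendix C: Lower Bounds

All three proofs use one random function. In each, we run the algorithm with a truncated oracle that does not depend on the later hidden directions. We then show that, with high probability, the true oracle would have given the same answers.

### C.1 The worst-case function

Take a complete binary tree of height $H\ge1$, with leaves at level 0. Number its vertices $1,\dots,K$ in post-order, so that $K$ is the root.

Split the coordinates into *registers*, two per level. All left children of a level share one register, and all right children share the other. The root counts as a left child. The level-0 registers have dimension $d_0=\lfloor d/4\rfloor$, and the others have dimension $\lfloor d/(4H)\rfloor$. For a register $R$ of level $h$, put
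$$\rho_R=\rho_h=2^{h/2},\qquad y_R=\frac{x_R}{\sqrt{\rho_R^2+\|x_R\|^2}}.$$
Each vertex $j$ has an independent uniform unit vector $u_j$ in its register $R(j)$. Let $z_j=\langle u_j,y_{R(j)}\rangle$. We say that $x$ *hits* $j$ if $z_j\ge1/8$.

Let $\phi(z)=(1+z)/2$. Fix smooth nondecreasing functions $\chi,q:[-1,1]\to[0,1]$ such that:

- $\chi=0$ on $[-1,1/4]$ and $\chi=1$ on $[1/2,1]$;
- $q=0$ on $[-1,1/8]$ and $q'\ge1$ on $[1/4,1/2]$.

Set $E_0=1$ and $E_h=2E_{h-1}+3\rho_h$, so that $E_h\le9\cdot2^h$. For a leaf, put $G_j=-\phi(z_j)$. For a vertex $j$ of level $h$ with left child $a$ and right child $b$, put
$$G_j=-\rho_hq(z_a)+(1-\chi(z_a))G_a+\chi(z_a)\big[G_b-E_{h-1}-\rho_hq(z_b)-\rho_h\chi(z_b)\phi(z_j)\big].\tag{4}$$
Finally,
$$F(x)=G_K(x)+\frac1{10}\sum_R\sqrt{\rho_R^2+\|x_R\|^2}.$$
Let $F^k$ be $F$ with $u_j$ replaced by zero for all $j>k$, and let $D_k=F^k-F^{k-1}$.

**Lemma C.1.** *There are universal constants $L_0,C_0$ such that:*

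1. *Every $F^k$ is $L_0$-smooth, and $F(0)-\inf F\le9\cdot2^H$.*
2. *If $x$ does not hit $K$, then $\|\nabla F(x)\|>1/20$.*
3. *For $k\ge2$, $D_k$ vanishes near any $x$ that hits neither $k-1$ nor $k$. Thus $\nabla F(x)=\nabla F^k(x)$ if $x$ hits no $j\ge k$.*
4. *If $k$ is a leaf, then $\|\nabla D_k\|\le C_0$. If also $x$ does not hit $k$, then $\nabla D_k(x)=A_k(x)u_k$, where $A_k$ is determined by $u_1,\dots,u_{k-1}$ and $\|A_k(x)\|\le C_0$ for all $x$.*

*Proof.* **Part 1.** Induction gives $-E_h\le G_j\le0$, which bounds the gap. For smoothness, write
$$G_j=(1-\chi(z_a))G_a+\chi(z_a)G_b+N_j,$$
where $N_j$ depends only on $z_a,z_b,z_j$. These three variables have gradients $O(1/\rho_h)$ and Hessians $O(1/\rho_h^2)$ in $x$. So $N_j$ has gradient $O(\rho_h)$ and Hessian $O(1)$.

Derivatives of $G_j$ in registers of level at most $h-2$ are convex combinations of those of $G_a$ and $G_b$. Consequently, a derivative block whose highest register has level $h'$ gains new terms only at $h=h'$ and $h=h'+1$.

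For the gradient in $R$, the new terms come from $\nabla N_j$ and $(G_b-G_a)\nabla\chi(z_a)$. They are $O(\rho_R)$. For the Hessian block $(R,R')$ with $\rho_R\le\rho_{R'}$, they come from
$$\nabla^2N_j,\qquad(G_b-G_a)\nabla^2\chi(z_a),\qquad\nabla\chi(z_a)\otimes\nabla(G_b-G_a),$$
and the transpose of the last term. They are $O(\rho_R/\rho_{R'})$. These bounds decay geometrically with the difference of levels, so the Hessian has bounded norm. The added sum in $F$ is $1/10$-smooth.

**Part 2.** View $G_j$ as a function of the $y_R$. It is nonincreasing in $z_j$. We claim that if $z_j\le1/4$, some vertex $k$ in the subtree of $j$ satisfies
$$z_k<1/2,\qquad\nabla_{y_{R(k)}}G_j=-\lambda u_k,\qquad\lambda\ge\rho_{R(k)}/2.$$
For a leaf, take $k=j$. Otherwise use (4) and the following cases.

- If $z_a\le1/4$, then $\nabla G_j=\nabla G_a-\rho_hq'(z_a)\nabla z_a$. Use the vertex given by induction for $a$. The extra term can only increase $\lambda$.
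- If $1/4<z_a<1/2$, take $k=a$. The bracket in (4) is at most $-E_{h-1}\le G_a$, so $\partial G_j/\partial z_a\le-\rho_h$.
- If $z_a\ge1/2$, only the bracket matters outside $R(a)$. For $z_b\le1/4$, use induction for $b$ as in the first case. For $1/4<z_b<1/2$, take $k=b$. For $z_b\ge1/2$, take $k=j$.

Apply the claim at the root, and write $u,y,z$ for $u_k,y_{R(k)},z_k$. The corresponding block of $\nabla F(x)$ is
$$g=-\lambda'(u-zy)+y/10,\qquad\lambda'\ge\tfrac12\sqrt{1-\|y\|^2}.$$

- If $\|y\|\le3/4$, then $\|g\|\ge\frac{\sqrt7}8\cdot\frac7{16}-\frac3{40}>\frac1{20}$.
- If $\|y\|>3/4$ and $z\ge0$, the part of $g$ orthogonal to $u$ has norm at least $\frac1{10}\sqrt{9/16-1/4}>\frac1{20}$.
- If $\|y\|>3/4$ and $z<0$, then $\langle g,y\rangle\ge\|y\|^2/10$, so $\|g\|>\frac1{20}$.

**Part 3.** The variable $z_k$ enters only through $\chi(z_k)$, $q(z_k)$, and $\phi(z_k)$. The first two vanish near a point that does not hit $k$. The third always carries the factor $\chi(z_{k-1})$. For an internal vertex, $k-1$ is its right child. A leaf $k\ge2$ is the first leaf of some right subtree, and $k-1$ is the left sibling of that subtree's root.

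**Part 4.** Changing $z_k$ changes the parent's function by at most $E_1$. Higher ancestors depend on $z_k$ only through convex combinations, so $|D_k|\le E_1$. Since $D_k$ is also $2L_0$-smooth, its gradient is bounded.

Near a point that does not hit $k$, we have $D_k=-\frac12z_k\prod_a\chi(z_a)$. Here $a$ ranges over the left siblings of the right children on the path from $k$ to the root. These siblings precede $k$ and lie on distinct levels. The product therefore has gradient $O(\sum_h1/\rho_h)=O(1)$. Differentiating defines $A_k$. ∎

**Scaling and oracle.** Put $\lambda_0=20L_0\sqrt\varepsilon/L$ and $f(x)=(L\lambda_0^2/L_0)F(x/\lambda_0)$. Choose the largest $H$ with $2^H\le T/(3600L_0)$. Then Assumption 1.1 holds, and every solution, after rescaling, hits $K$.

The oracles add independent noise $\mathcal N(0,\sigma^2I/d)$. From now on we use the units of $F$, in which the noise has variance $s^2=\sigma^2/(400\varepsilon d)$ per coordinate.

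There are at most $n(t+1)$ queries and outputs by time $t$. Call a hit of $j$ *accidental* if the point was produced without using $u_j$. By Fact A.2 and (3), accidental hits have total probability at most $1/20$ in each truncated run below.

**Lemma C.2.** *Let $k$ be a leaf and $c_0=1/3000$. A random point hits $k$ with probability at most $e^{-2c_0d}$ in either of these cases:*

1. *It belongs to a set of at most $e^{c_0d}$ points that is independent of $u_k$.*
2. *It is produced by an adaptive experiment that depends on $u_k$ only through shifts of the means of its Gaussian answers, and the squared shifts always sum to at most $c_0ds^2$.*

*Proof.* A fixed point hits $k$ with probability at most $e^{-5c_0d}$. This proves the first case. In the second case, the likelihood ratio with respect to the unshifted experiment has second moment at most $e^{c_0d}$. Apply the Cauchy–Schwarz inequality. ∎

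### C.2 Proof of Theorem 3.1

**Step 1: Blocked intervals.** Put $d'=c_0d/\ell$, and let $C_1$ be a large constant. Call an interval of ticks $[a,b]$ *blocked* if one of the following holds:

- (i) for some $i\ne j$, the maximum flow from $(i,a)$ to $(j,b)$ is less than $d'$;
- (ii) $\nu(a,b+1)>C_1\varepsilon$.

A single tick is blocked by (i). Define $s_m$ as in (1), with thresholds $d'$ and $C_1\varepsilon$. Each $[s_m,s_{m+1})$ splits into at most two blocked intervals: its last tick and the rest. If $s_{m+1}=\infty$, every finite initial part is blocked.

Flows over consecutive intervals add, using the storage arcs. Together with the superadditivity in Section B.2, this gives $t_k\le s_{\lceil C\ell\rceil k}$. For small $c$, the ticks before $t$ therefore split into at most $2^{H-1}$ blocked intervals $I_1,I_2,\dots$.

In a whole-vector environment, positive flow is already at least $d$, so the factor $\ell$ disappears.

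**Step 2: Local functions.** Give worker $i$ the function
$$F_i=F^0+n\sum_k\omega_{ki}D_k,\qquad\sum_i\omega_{ki}=1.$$
These functions average to $F$. Let $k_m$ be the $m$-th leaf that is a left child.

If $I_m$ satisfies (i), give all of $D_{k_m}$ to $i$ and all of $D_{k_m+1}$ to $j$. Otherwise take $\omega_{k_m,i}\propto1/V_i$, where $V_i$ counts the calls in $I_m$. If some $V_i=0$, give the whole term to that worker. Assign all remaining terms to worker 1.

**Step 3: The truncated run.** During $I_m$, answer queries using only the terms with $k\le k_m$. Any hit beyond $k_m$ is accidental. By Lemma C.1(3), it remains to show that the owner of $D_{k_m+1}$ does not hit $k_m$ during $I_m$. All states at the start of $I_m$ are independent of $u_{k_m}$.

In case (i), take a cut of capacity less than $d'$. It cuts no storage arc. So all events of $i$ are on the source side and all events of $j$ are on the sink side. Only the answers of $i$ involve $u_{k_m}$. Once all other randomness is fixed, the words crossing the cut determine every state on the sink side. Each query of $j$ thus has at most $p^{d'}\le e^{c_0d}$ possible values, and Lemma C.2(1) applies.

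In case (ii), if some $V_i=0$, no answer involves $u_{k_m}$. Otherwise the squared shifts due to $D_{k_m}$ sum to at most
$$C_0^2n^2\sum_iV_i\omega_{k_m,i}^2=\frac{C_0^2n^2}{\sum_i1/V_i}\le\frac{C_0^2\sigma^2}{C_1\varepsilon}\le c_0ds^2.$$
Lemma C.2(2) applies to every query.

By a union bound, with probability at least $9/10$ the true and truncated runs agree and no output hits $K$. Averaging over $u$ gives a fixed instance on which the algorithm fails. ∎

### C.3 Lower bound in Theorem 4.1

**Step 1: Levels.** Put $B'=\max\{1,\lfloor c'\sigma^2/\varepsilon\rfloor\}$ for a small constant $c'$. By induction on time, let $\alpha(e)$ be the least $m\ge1$ such that fewer than $B'$ calls $g\prec e$ have $\alpha(g)\ge m$. This function is nondecreasing along $\preceq$.

Suppose that $\alpha\le2^H$ up to time $t$. Answer the query at $e$ using $F^k$, where $k$ is the $\alpha(e)$-th leaf. The answers preceding $e$ involve no $u_j$ with $j>k$, and at most $B'-1$ of them involve $u_k$. Their squared shifts sum to at most $(B'-1)C_0^2\le c_0ds^2$.

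By Lemmas C.1(3) and C.2, with probability at least $9/10$ this run agrees with the true run and no output hits $K$. So solving the problem requires an event with $\alpha(e)>2^H$.

**Step 2: High levels force heavy diamonds.** We claim that if $m\ge1$ and $\alpha(e)\ge m+\lceil\log_2n\rceil$, then some $g\prec e$ has $\alpha(g)\ge m$ and $\operatorname{mass}[g,e)\ge B'/2$.

Suppose not. Let $W_r(i)$ count the calls $g\prec e$ of worker $i$ with $\alpha(g)\ge r$. Let $g_{i,r}$ be the first such call, if there is one, and put $W_r=\sum_iW_r(i)$. For $r\ge m$, write $i\to j$ when $g_{i,r}\prec g_{j,r+1}$.

If $W_{r+1}(j)>0$, the definition of $\alpha$ gives
$$\sum_{i:\,i\to j}W_r(i)\ge B'.$$
If $W_r(i)>0$, our supposition gives
$$\sum_{j:\,i\to j}W_{r+1}(j)\le\operatorname{mass}[g_{i,r},e)<B'/2.$$
Counting in both ways,
$$B'W_{r+1}\le\sum_{i\to j}W_r(i)W_{r+1}(j)\le\frac{B'}2W_r.$$
Since $W_{\alpha(e)-1}\ge B'$, we obtain $W_m\ge2^{\alpha(e)-1-m}B'\ge nB'/2$. But each $W_m(i)$ is less than $B'/2$, because those calls lie in $[g_{i,m},e)$. This contradiction proves the claim.

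**Step 3: Conclusion.** Iterating the claim gives a chain of $\lfloor2^H/\lceil\log_2n\rceil\rfloor$ diamonds of mass at least $B'/2$. Merging a constant number of consecutive diamonds gives mass at least $B$. Hence $t\ge\tau_{\lfloor cT/\log n\rfloor}$. ∎

### C.4 Proof of Theorem 6.1

**Step 1: The environments.** Fix $r=48^{18}+1$ and a large integer $m$. A *gadget* has a *source* for each matrix $a\in\{0,1\}^{m\times r}$, so $N=2^{mr}$ sources in all. It has a *relay* and a *buffer* for each $j\in[r]^m$. Source $a$ is adjacent to relay $j$ if $a_{i,j_i}=1$ for every $i$.

A *scenario* is a product $J=J_1\times\dots\times J_m$ of independent uniform two-element subsets of $[r]$. Let $U_J$ be the set of sources adjacent to a relay in $J$. Its size is always $(3/4)^mN$. Set $\sigma^2/\varepsilon=B=(3/4)^mN$.

The network consists of a hub and $Q=\lfloor e^{m/300}\rfloor$ gadgets. Choose the largest $m$ for which it fits into $n$ workers, and leave the others idle. Then $m=\Theta(\log n)$, so $Q\ge n^c\ge\ell$.

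Rounds use the gadgets cyclically, each with a fresh scenario. A round has four ticks, and active links carry $2d$ words in both directions.

1. The hub is linked to the sources.
2. Each source makes one call and is linked to its adjacent relays.
3. Each relay is linked to its buffer.
4. The buffers in $J$ are linked to the hub.

There are no other calls. Each round gives a diamond of mass $B$ from the hub to itself. So $\tau_k\le4k$, and Theorem 4.1 proves the first assertion.

**Step 2: A decomposition of the all-ones vector.**

**Lemma C.3.** *There are vectors $\eta_J,\zeta_J\in\mathbb R^N$ with $\eta_J+\zeta_J=1$ on $U_J$ such that*
$$\|\zeta_J\|^2\le Be^{-m/72},\qquad\mathbb E_J\langle\eta_J,\mu\rangle^2\le B(2r)^{-m}\|\mu\|^2\quad\text{for all }\mu\in\mathbb R^N.$$

*Proof.* Let $c_i(a)=\sum_{j\in J_i}a_{ij}$. Define two functions on $\{0,1,2\}$ by their values:
$$\psi_0=(-8/3,\ 2/3,\ 4/3),\qquad\psi_1=(-1/3,\ 1/3,\ -1/3).$$
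For $I\subseteq[m]$, put $\Psi_I=\prod_{i\in I}\psi_1(c_i)\prod_{i\notin I}\psi_0(c_i)$. Define
$$\eta_J=\sum_{|I|\ge m/18}\Psi_I,\qquad\zeta_J=\mathbf 1_{U_J}\sum_{|I|<m/18}\Psi_I.$$

For uniform $a\in U_J$, the $c_i$ are independent and equal $1$ or $2$ with probabilities $2/3$ and $1/3$. Under this law, $\psi_0+\psi_1=1$. The two functions are orthogonal, with second moments $8/9$ and $1/9$. Therefore $\eta_J+\zeta_J=1$ on $U_J$, and Chernoff's bound gives
$$\|\zeta_J\|^2=B\,\mathbb P\big(\mathrm{Bin}(m,1/9)<m/18\big)\le Be^{-m/72}.$$

On the full cube, $\psi_0(c_i)$ has mean zero, and $\psi_1(c_i)$ is a multiple of the parity of the two bits. So each Walsh character in $\eta_J$ uses a nonempty subset of every $J_i$, and it uses both elements for at least $m/18$ indices. A fixed character has this form with probability at most
$$(2/r)^m(r-1)^{-m/18}=(24r)^{-m}.$$
Also $|\eta_J|\le3^m$, so $\|\eta_J\|^2\le12^mB$. Project $\mu$ on the characters of this form and apply the Cauchy–Schwarz inequality. The resulting factor is $12^mB(24r)^{-m}=B(2r)^{-m}$. ∎

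**Step 3: One cycle reveals little.** Consider a cycle of $Q$ rounds and a leaf $k$ such that $u_k$ is still uniform given the past. Answer all queries of the cycle using $\nabla F^{k-1}(x)+A_k(x)u_k$ plus noise. We show that some query hits $k$ with probability at most $1/Q$.

Source $a$ can simulate its answer from
$$X_a=\beta u_k+Z_a,\qquad Z_a\sim\mathcal N(0,I_{d_0}),\qquad\beta^2=C_0^2/s^2=400C_0^2d/B.$$
It multiplies $X_a$ by $A_k(x)/\beta$ and adds $\nabla F^{k-1}(x)$ and independent noise to complete the covariance. Condition on the past, on $u_1,\dots,u_{k-1}$, on the algorithm's coins, and on the randomness of this extra noise.

In a given round, let $\mathcal M$ list all relay-to-buffer messages, and let $Y$ list those indexed by $J$. Each gadget is used once in the cycle. Hence the scenarios and the lists $Y$ determine the hub's state and all queries of the cycle.

Given the earlier rounds, $\mathcal M$ is a function of this round's $X_a$. It does not depend on $J$, *because the algorithm is online*. Moreover, $Y$ depends only on the $X_a$ with $a\in U_J$.

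Fix $u_k$ and the earlier rounds. Since $\mathbb E[Z_a\mid Y,J]=0$ outside $U_J$, the gradient in $u_k$ of the conditional log-likelihood of $Y$ is
$$\beta\,\mathbb E\Big[\sum_aZ_a\Bigm|Y,J\Big]=\beta\,\mathbb E\Big[\sum_a\big(\zeta_J(a)+\eta_J(a)\big)Z_a\Bigm|Y,J\Big].$$
Put $\mu_a=\mathbb E[Z_a\mid\mathcal M]$. These vectors do not depend on $J$, and Fact A.4 gives $\mathbb E\sum_a\|\mu_a\|^2\le4r^md\ell$. By Jensen's inequality and Lemma C.3, the expected squared norm of the displayed gradient is at most
$$2\beta^2\Big(d\,\mathbb E\|\zeta_J\|^2+\mathbb E\Big\|\sum_a\eta_J(a)\mu_a\Big\|^2\Big)\le2\beta^2Bd\big(e^{-m/72}+4\ell\,2^{-m}\big)\le Cd^2\ell e^{-m/72}.$$

These gradients are martingale differences over the rounds, so their second moments add. By Fact A.3, the mutual information between $u_k$ and the cycle's scenarios and lists $Y$ is at most
$$\mathcal I:=CdQ\ell e^{-m/72}.$$

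If the queries were independent of $u_k$, a hit would have probability at most $ne^{-5c_0d}\le e^{-c_0d}$. Data processing for relative entropy therefore gives
$$\mathbb P(\text{hit})\le\frac{\mathcal I+\ln2}{c_0d}\le CQ^2e^{-m/72}+\frac Cd\le\frac1Q$$
for large $m$. Here we used $\ell\le Q$, $Q^3\le e^{m/100}$, and $d\ge QN$.

**Step 4: Many cycles.** We define a truncated run with a *frontier* leaf $k$, initially the first leaf. In each cycle, answer as in Step 3 until a round has a query that hits $k$. Answer that round using $F^{k+1}$, the next using $F^{k+2}$, and so on to the end of the cycle.

Then move the frontier to the first leaf after $k$ if there was no hit, and to the first leaf after $k+Q$ otherwise. Stop if the leaves are exhausted.

The new frontier and the history depend only on directions preceding that frontier. Its direction is therefore conditionally uniform, and Step 3 applies again. By Lemma C.1(3) and (4), the truncated and true runs agree unless an accidental hit occurs.

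In one cycle, the frontier advances by at most $1+Q\cdot(1/Q)=2$ leaves in expectation. By Markov's inequality, the leaves are exhausted within $\lfloor2^H/20\rfloor$ cycles with probability at most $1/10$. Otherwise $u_K$ has not been used, and an output can hit $K$ only accidentally.

The algorithm thus fails with probability at least $4/5$ up to time $4Q\lfloor2^H/20\rfloor\ge cn^cT$. Averaging gives a fixed environment and a fixed instance with this failure probability. ∎
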